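# Truthful Facilitation on Allocation Platforms: The Price of Free Riding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a matching platform on which a facilitator asks agents to relax some of their restrictions, under the participation guarantees of Trabelsi et al. (ECAI 2025). One agent's relaxation can secure a resource for many others, so agents may hide their flexibility. We ask what fraction of the best possible increase in the matching size can be obtained, without money, by a facilitator that is truthful in expectation. We assume unit demands, public compatibilities, and agents who judge advice by the worst maximum matching the platform might choose. Discomforts are private, and each is either infinite or at most a known fraction $\delta\in(0,1)$ of the value of a resource. We prove three results.

(i) With $n$ agents and strong guarantees, the worst-case fraction is at most $\prod_{k=2}^n(1-\delta/k)=\Theta(n^{-\delta})$. This value is attained exactly when each agent has one known alternative resource and these alternatives can all be used together.

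(ii) In arbitrary markets, with any bound on the number of relaxations, a polynomial-time truthful facilitator provides the strong guarantees and obtains the fraction $\frac14(8\lambda)^{-\delta}$. Here $\lambda\le n$ is the least number of maximum matchings that together miss every unguaranteed agent. For every $\lambda$ and $\delta$, this is worst-case optimal up to an absolute constant.

(iii) Against the larger optima permitted by the two weaker guarantees, with no bound on the number of relaxations, the best fractions for facilitators that respect those guarantees are $\Theta(1/n)$ (for fixed $\delta$) and $0$.

## 1 Introduction

Platforms that assign classrooms, housing or activities often run a fixed procedure on the restrictions that users submit. Trabelsi, Adiga, Aumann, Kraus and Ravi [17] introduced a *facilitator* for such platforms. The facilitator cannot choose the allocation, but it can ask users to accept additional resources. It promises that users who were sure of a resource remain so, and that users who accept its request become sure of one. When the facilitator knows each user's discomfort for each resource, finding good advice is a matching problem.

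Usually the facilitator must ask the users for this information, and they have a reason to withhold it. Suppose that $n$ courses share $n-1$ suitable classrooms, so that no course is sure of a room. If one instructor agrees to teach in a remote building, every course is served. That instructor bears the whole discomfort, so each instructor who could move would like a colleague to do it. The facilitator cannot withhold the freed classroom from those who claim to be inflexible, because the platform makes the allocation.

This paper determines how much such free riding costs. We measure a facilitator by its *gain*, the number of matches that it adds. A compatible resource is worth $1$ to an agent, and a resource that she can be persuaded to accept is worth at least $1-\delta$. We find that the discomfort bound $\delta$ is the exponent of the loss.

**Summary of Contributions.**

*(a) Problem formulation and an upper bound.* We define truthful facilitation. No truthful mechanism can always obtain more than a fraction $\alpha_n=\prod_{k=2}^n(1-\delta/k)$ of the optimal gain under the strong guarantees. For $n\ge2$, no deterministic one can ensure any positive fraction (Theorem 1).

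*(b) Polynomial mechanisms.* When agents have separate, publicly known alternatives, a random stopping rule attains $\alpha_n$ exactly (Theorem 2). Our main result covers arbitrary markets, where an agent may misreport any part of her discomfort function (Theorem 3). Its ratio matches the upper bound up to an absolute constant. It depends only on $\delta$ and the covering number $\lambda$, so it does not deteriorate in large markets with bounded $\lambda$.

*(c) The hierarchy of guarantees.* Weakening the guarantees enlarges the optimum, but in the worst case a truthful facilitator loses far more of that optimum (Theorem 4). The table gives the best worst-case ratio with $n\ge2$ agents and no bound on the number of relaxations.

| Guarantee of the mechanism and the benchmark | Achievable | Upper bound |
|---|---|---|
| Strong no harm, strong benefit (SNH-SB) | $n^{-\delta}/16$ | $2n^{-\delta}$ |
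| Strong no harm, weak benefit (SNH-WB) | $1/n$ | $2/(\delta n)$ |
| Weak no harm, weak benefit (WNH-WB) | $0$ | $0$ |

## 2 Related Work

**Advice on allocation platforms.** The facilitator and the hierarchy of guarantees are due to Trabelsi et al. [17]. Advice to a single agent was studied in [18]. Both papers take the costs of relaxing as given. We are not aware of earlier work on eliciting them.

**Matching mechanisms without money.** Bogomolnaia and Moulin [3] studied strategyproof matching with dichotomous preferences, and Procaccia and Tennenholtz [15] proposed approximation as a substitute for payments. The closest model to ours is that of Dughmi and Ghosh [8], in which each agent's edges are private. They show that a maximum matching with consistent tie-breaking is truthful. Cembrano et al. [4] consider agents who own and may hide several edges. In these models an agent who hides all her edges receives nothing. In ours she may receive her best outcome.

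**Volunteering.** The classroom example is a volunteer's dilemma [7] in which the number of able volunteers is unknown. Bliss and Nalebuff [2] analyzed a waiting game for the private supply of a public good. Goldlücke and Tröger [10] designed Bayesian rules without transfers that may assign a task to a non-volunteer. We require dominant strategies, use no prior, and allow many interdependent tasks.

**Techniques.** Our stopping rule follows the Sibuya distribution [16]. Withholding a benefit in place of charging a payment is an idea used, for example, by Cole et al. [6]. Our admission step is a simple contention resolution rule in the sense of Chekuri et al. [5]. It relies on the reduction of gammoids to partition matroids by Bérczi, Schwarcz and Yamaguchi [1], made efficient by Leichter, Moseley and Pruhs [12].

## 3 Definitions and Problem Formulation

### 3.1 Preliminaries

**The setting.** A *market* is a public bipartite graph $G=(X,Y,E)$ of $n$ agents, resources and compatible pairs. For $F\subseteq X\times Y$, let $\mu(F)$ be the size of a maximum matching in $F$. Let $\Gamma(F)$ be the set of *guaranteed* agents, those covered by every maximum matching. We write $X(F)$ and $Y(F)$ for the endpoints of $F$, and $U=X\setminus\Gamma(E)$.

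A *relaxation* is a set $\hat E$ of pairs outside $E$, and the agents of $X(\hat E)$ are *asked*. The platform returns an arbitrary maximum matching of $E\cup\hat E$. The *gain* of $\hat E$ is $\mu(E\cup\hat E)-\mu(E)$.

**Discomfort and utility.** Fix a public $\delta\in(0,1)$. Agent $x$ has a private discomfort $\rho_x(y)\in[0,\delta]\cup\{\infty\}$ for each $y$ with $(x,y)\notin E$. The pair is *relaxable* if $\rho_x(y)$ is finite. Her value $v_x(y)$ is $1$ for a compatible resource and $1-\rho_x(y)$ for a relaxable one. Any other resource is worth $0$, as is being unmatched.

In keeping with the notion of a guarantee, agents make no assumption about the platform's tie-breaking. The *utility* of $\hat E$ to $x$ is her minimum value over all maximum matchings of $E\cup\hat E$.

**Releasable sets.** A set of agents, or a set of resources, is *releasable* if some maximum matching of $G$ misses all of it. On each side, the releasable sets are the independent sets of the dual of a transversal matroid. We write $r$ for rank and $\operatorname{cl}$ for closure in these two matroids. The loops of the agent matroid are the agents of $\Gamma(E)$.

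**Covering number.** Let $\lambda\ge1$ be the least number of maximum matchings of $G$ such that every agent of $U$ is missed by at least one of them. Clearly $\lambda\le n$. Suppose that some lottery over maximum matchings leaves each agent of $U$ unmatched with probability at least $q$. Then $q|A|\le r(A)$ for all $A\subseteq U$, so $\lambda\le\lceil1/q\rceil$ by Edmonds' covering theorem [9].

### 3.2 Participation Guarantees

Following [17], a relaxation $\hat E$ satisfies *strong no harm* (SNH) if $\Gamma(E)\subseteq\Gamma(E\cup F)$ for all $F\subseteq\hat E$. It satisfies *strong benefit* (SB) if $X(F)\subseteq\Gamma(E\cup F)$ for all $F\subseteq\hat E$. The weak versions, WNH and WB, require these inclusions only for $F=\hat E$.

Call a relaxation *direct* if it is a matching and both $X(\hat E)$ and $Y(\hat E)$ are releasable. The following lemma is essentially contained in [17]. A short proof is in the appendix.

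**Lemma 1.**

1. A direct relaxation $\hat E$ is SNH-SB and has gain $|\hat E|$. If $(x,y)\in\hat E$, then $x$ has utility $v_x(y)$. An agent who is not asked has utility $1$ if she lies in $\operatorname{cl}(X(\hat E))$, and $0$ otherwise.
2. Every SNH-SB relaxation contains a direct relaxation with the same gain.

### 3.3 Problem Statement

**Definition 1.** Let $\beta\ge1$ be an integer bound, or $\infty$. A *mechanism* maps the reported discomforts to a random relaxation consisting of at most $\beta$ pairs that were reported relaxable. It is *truthful* if, whatever the others report, each agent maximizes her expected utility by reporting her true discomforts. It has *ratio $c$ against* a guarantee PG if, on every profile, its expected gain is at least $c$ times the largest gain of a PG relaxation with at most $\beta$ relaxable pairs.

We say that an agent *lists* a resource if she reports a finite discomfort for it. The following numbers are used throughout:
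$$h_1=1,\qquad h_{i+1}=\Big(1-\frac\delta i\Big)h_i,\qquad H_i=\sum_{j=1}^ih_j,\qquad \alpha_i=\frac{H_i}{i}.$$
A process that stops after step $i$ with probability $\delta/i$ reaches step $i$ with probability $h_i$. Induction gives
$$(1-\delta)H_i=i\,h_{i+1}=(i-\delta)h_i. \tag{1}$$
Hence $\alpha_i$ is decreasing, and
$$\alpha_i=\frac{h_{i+1}}{1-\delta}=\prod_{k=2}^i\Big(1-\frac\delta k\Big),\qquad i^{-\delta}\le\alpha_i\le2\,i^{-\delta}. \tag{2}$$
The two bounds follow from $(\frac{k-1}{k})^\delta\le1-\frac\delta k\le(\frac{k}{k+1})^\delta$.

### 3.4 An example

A *pool of size $t$* has $t$ agents and $t-1$ *common* resources that are compatible with all of them. Each agent $x$ also has an *alternative* $z_x$, which is compatible with nobody. In *profile $A$*, each agent $x\in A$ has discomfort $\delta$ for $z_x$, and all other discomforts are infinite. The pool has covering number $t$, and its optimal gain is $1$ whenever $A\ne\emptyset$.

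**Theorem 1.** *For all $n\ge\lambda\ge1$ and $\beta\ge1$, there is a market with $n$ agents and covering number $\lambda$ on which every truthful mechanism has ratio at most $\alpha_\lambda$ against SNH-SB. If $\lambda\ge2$, no deterministic truthful mechanism has a positive ratio on it.*

**Proof of Theorem 1.** Take a pool of size $\lambda$. Add $n-\lambda$ agents, each with a compatible resource of her own and no relaxable pair. Let $g(A)$ be the probability that the output on profile $A$ is nonempty. This is also the expected gain.

If the output is empty, all pool agents have utility $0$. Otherwise the asked pool agents have utility $1-\delta$, and the other pool agents have utility $1$. An agent $x\in A$ may list nothing, so truthfulness requires
$$g(A)-\delta\Pr[x\text{ is asked on profile }A]\ \ge\ g(A-x). \tag{3}$$
Some $x\in A$ is asked with probability at least $g(A)/|A|$. For this agent, $g(A-x)\le(1-\delta/|A|)\,g(A)$. Starting from the whole pool and deleting such agents one at a time, we reach a singleton $A$ with $g(A)\le\alpha_\lambda$. For a deterministic mechanism and $\lambda\ge2$, this forces $g(A)=0$. ∎

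The bound applies even to mechanisms that ignore the participation guarantees.

## 4 Algorithmic Solutions

Section 4.1 matches Theorem 1 exactly in a special case. Section 4.2 treats arbitrary markets.

### 4.1 Separate alternatives

A market has *separate alternatives* if each agent $x$ can list only one publicly known resource $z_x$, these resources are distinct, and together they form a releasable set. Pools are of this kind.

> **Algorithm 1: Separate alternatives**
>
> 1. Order the agents uniformly at random as $x_1,\dots,x_n$, and set $S\leftarrow\emptyset$.
> 2. For $i=1,\dots,n$:
>    - If $x_i$ lists $z_{x_i}$, the set $S+x_i$ is releasable and $|S|<\beta$, add $x_i$ to $S$.
>    - With probability $\delta/i$, leave the loop.
> 3. Return $\{(x,z_x):x\in S\}$.

**Theorem 2.** *With separate alternatives, Algorithm 1 is truthful, always returns an SNH-SB relaxation, and has ratio $\alpha_n$ against SNH-SB. No truthful mechanism has a larger ratio on all such markets with $n$ agents.*

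**Proof of Theorem 2.** The output is direct, so Lemma 1 applies. Fix an agent $x$, the other agents' reports, and their relative order $w_1,\dots,w_{n-1}$. Let $S_j$ be the set chosen from $w_1,\dots,w_j$ when $x$ is absent and the loop never stops. The positions $i$ for which $S_{i-1}+x$ is releasable and $|S_{i-1}|<\beta$ form an initial segment $1,\dots,a$, possibly empty. In later positions the report of $x$ has no effect.

Suppose that $x$ has position $i\le a$. If she lists $z_x$, her expected utility is $h_iv_x(z_x)$. If she does not, she can become guaranteed only if the loop reaches $w_a$, who then has position $a+1$. This has probability at most $h_{a+1}$, and is impossible if $a=n$.

If $z_x$ is relaxable, listing it therefore increases her expected utility by at least $\frac1n\big((1-\delta)H_a-a\,h_{a+1}\big)$, which is $0$ by (1). If it is not relaxable, listing it gives her utility $0$ whenever her report matters. Thus the mechanism is truthful.

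Without stopping, the algorithm is the greedy algorithm in a truncated matroid, and its gain is optimal by Lemma 1. An agent who lists her alternative is asked with conditional probability $a/n$ without stopping, and $H_a/n\ge\alpha_n\,a/n$ with stopping. Summing over the agents gives the ratio. The last claim follows from the proof of Theorem 1. ∎

### 4.2 General markets

The preceding proof uses the fact that an agent volunteers either in all of the positions $1,\dots,a$ or in none. When agents compete for resources, an agent has more options. She can list only resources that run out quickly. She then volunteers in early positions, where this pays, and rides free in late ones.

We counter this by sometimes *holding* an agent whose list has run out. A held agent is not asked, but later requests are chosen so that she stays unguaranteed. The holding probabilities act as prices for keeping a list alive. Holding wastes capacity, and we will charge this waste to the gain.

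We also use the following known result, applied to the agent matroid restricted to $U$.

**Lemma 2** ([1, Theorem 1.9], [12]). *In polynomial time, $U$ can be partitioned into classes of size at most $2\lambda$ such that every set with at most one agent from each class is releasable.*

Indeed, the cited results partition any gammoid that is a union of $k\ge2$ independent sets into classes of size at most $2k-2$, all of whose partial transversals are independent. Duals of transversal matroids and their restrictions are gammoids [11]. For $\lambda=1$, singletons suffice.

Assume $U\neq\emptyset$, since otherwise the optimal gain is $0$. Let $m\le\min\{n,2\lambda\}$ be the size of the largest class. The algorithm maintains a relaxation $\hat E$ and the set $K$ of agents who have been asked or held. We use two terms.

- An agent $x\notin K$ is *open* if $K+x$ is releasable and $|\hat E|<\beta$.
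- The *menu* is the set of resources $y\notin Y(\hat E)$ for which $Y(\hat E)+y$ is releasable.

The holding probabilities are, with $H_0=0$,
$$\pi(0,1)=1,\qquad \pi(b,i)=\delta\,\frac{H_b}{H_{i-1}}\quad(i\ge2,\ 0\le b<i).$$

> **Algorithm 2: General markets**
>
> 1. Set $L\leftarrow4m$, $\hat E\leftarrow\emptyset$ and $K\leftarrow\emptyset$.
> 2. Each $x\in U$ draws a *slot* independently and uniformly from $\{1,\dots,L\}$. She is *early* if her slot is $1$. She is *admitted* if no other member of her class is early.
> 3. For $i=1,\dots,L$:
>    - Visit the agents of $U$ in a fixed order. At the visit to $x$, record the current menu as $Y_{x,i}$. If $x$ is admitted, is open and has slot $i$, do one of the following.
>      - **Ask.** If she lists a resource of $Y_{x,i}$, let $y$ be one of least reported discomfort, with ties broken in a fixed way. Add $(x,y)$ to $\hat E$ and $x$ to $K$.
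>      - **Hold.** Otherwise, let $b$ be the number of $j<i$ for which she lists a resource of $Y_{x,j}$. Add $x$ to $K$ with probability $\pi(b,i)$.
>    - After all the visits, leave the loop with probability $\delta/i$.
> 4. Return $\hat E$.

**Theorem 3.** *For every market and every $\beta$, Algorithm 2 is truthful and always returns an SNH-SB relaxation. Its ratio against SNH-SB is at least*
$$\tfrac14\,\alpha_{4m}\ \ge\ \tfrac14\,\big(\min\{8\lambda,\,4n\}\big)^{-\delta}.$$

Together with Theorem 1, this places the optimal ratio for markets with covering number $\lambda$ between $\lambda^{-\delta}/32$ and $2\lambda^{-\delta}$.

The menu changes at most $n$ times, and openness is tested once per agent. Given the partition, the algorithm therefore needs $O(n|Y|+n)$ maximum matching computations.

The proof has three steps. Lemma 3 computes what a report does for one agent, and Lemma 4 deduces truthfulness. Lemma 5 shows that the asked and held agents together account for a constant fraction of the optimum.

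**The view of one agent.** Realize each agent's holding decision by her own independent uniform number in $[0,1]$. The *full run* is the execution that ignores the stopping coins. The actual run is a prefix of it.

Fix $x\in U$, and condition on the reports, slots and uniform numbers of all other agents. This determines whether $x$ is admitted. The *shadow run* is the full run in which $x$ counts as not early and is never asked or held. It does not depend on her slot or her report.

Since $K$ and $\hat E$ only grow, menus only shrink and an agent who ceases to be open never reopens. In the shadow run, $x$ is thus open at her visits in slots $1,\dots,a$ and at no others, for some $a\ge0$. Among these slots, those in which she lists a resource on her menu are $1,\dots,b$, for some $b\le a$. For $i\le b$, let $y_i$ be the resource for which she would be asked in slot $i$. Only $b$ and the $y_i$ depend on her report.

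If $x$ is admitted, the full run agrees with the shadow run up to her visit in her own slot. This holds even when she is early: her classmates then lose their admission, but none of them has slot $1$. If she is not early and is neither asked nor held, the two runs agree throughout.

If $x$ is not admitted, or if $a=0$, then she is never asked or held, and her report has no effect. Otherwise we call her *relevant*.

**Lemma 3.** *Let $x$ be relevant. Put $\Phi(0)=1$ and $\Phi(j)=\delta+(1-\delta)H_j/h_a$ for $1\le j\le a$. Under the conditioning above:*

1. *In the full run, $x$ is asked with probability $b/L$ and enters $K$ with probability $\Phi(b)/L$.*
2. *In the actual run, $x$ is asked with probability $H_b/L$.*
3. *There is a number $f\in[0,h_a]$, independent of her report, such that her expected utility is*
$$\frac1L\Big(\sum_{i=1}^bh_i\,v_x(y_i)+f\cdot\big(L-\Phi(b)\big)\Big).$$

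**Proof of Lemma 3.** In the full run, $x$ is asked exactly when her slot is at most $b$. Slot $i$ is actually reached with probability $h_i$, which gives part 2. If her slot $i$ satisfies $b<i\le a$, she is held with probability $\pi(b,i)$. For part 1 it remains to check that
$$b+\sum_{i=b+1}^a\pi(b,i)=\Phi(b). \tag{4}$$
For $b=0$ both sides equal $1$. For $i\ge2$, equation (1) gives
$$\frac1{h_i}-\frac1{h_{i-1}}=\frac{\delta}{(i-1)h_i}=\frac{\delta}{(1-\delta)H_{i-1}}.$$
So for $b\ge1$ the sum in (4) telescopes to $(1-\delta)H_b\,(1/h_a-1/h_b)$. Since $(1-\delta)H_b/h_b=b-\delta$, equation (4) follows.

For part 3, cut the shadow run according to the stopping coins, and let $f$ be the probability that $x\in\operatorname{cl}(X(\hat E))$ at the end. She is open in slot $a$, and $X(\hat E)\subseteq K$. Hence she is unguaranteed if the run stops before slot $a$, and $f\le h_a$. We now apply Lemma 1 according to her slot $i$.

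- If $i\le b$, she gets $v_x(y_i)$ when slot $i$ is reached and $0$ otherwise. Her expected utility is $h_iv_x(y_i)$.
- If $b<i\le a$, her uniform number prescribes holding with probability $\pi(b,i)$. In that event her utility is $0$. Indeed, either slot $i$ is not reached, or she ends in the releasable set $K$ with $X(\hat E)\subseteq K-x$. In the complementary event we have $i\ge2$, and the run is the shadow run. Her expected utility is $(1-\pi(b,i))f$.
- If $i>a$, then $i\ge2$ and the run is the shadow run. Her expected utility is $f$.

Averaging over $i$ and using (4) gives the formula. ∎

**Lemma 4.** *Algorithm 2 is truthful.*

**Proof of Lemma 4.** The reports of agents in $\Gamma(E)$ are never used, so it suffices to consider a relevant agent $x$. For $1\le i\le a$, put $p_i=f\cdot(\Phi(i)-\Phi(i-1))$. The increments of $\Phi$ are $(1-\delta)(1/h_a-1)$ for $i=1$, and $(1-\delta)h_i/h_a$ for $i\ge2$. Since $0\le f\le h_a$, we obtain
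$$0\le p_i\le(1-\delta)h_i.$$
By Lemma 3, $L$ times her expected utility equals
$$f\cdot(L-1)+\sum_{i=1}^b\big(h_i\,v_x(y_i)-p_i\big). \tag{5}$$
Thus each slot $i\le a$ contributes $0$ if she lists nothing on its menu, and $h_iv_x(y_i)-p_i$ otherwise. Neither the menus nor the $p_i$ depend on her report.

Suppose that the menu of slot $i$ contains a truly relaxable resource. The true report selects one of greatest value. This value is at least $1-\delta$, so the contribution is nonnegative, and no report achieves more. If the menu contains no such resource, the true report contributes $0$, and any other report contributes $0$ or $-p_i$. So the true report maximizes every contribution at once. ∎

Now assume that all reports are true. By Lemma 1 there is an optimal SNH-SB relaxation $E^*$ that is direct. Let $I=X(E^*)$, so the optimal gain is $|I|\le\beta$. Let $\bar E$ and $\bar K$ be the final values of $\hat E$ and $K$ in the full run. Let $R$ be the set of early admitted agents. It has at most one agent from each class, so it is releasable.

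**Lemma 5.** $\mathbb E\big[\,|\bar K\setminus R|+|\bar E|\,\big]\ge|I|/2$.

**Proof of Lemma 5.** Let $I_0$ consist of the agents of $I$ whose class has no early member. These agents are admitted and lie outside $R$. We first show that in every full run
$$r(I_0\cup R)-|R|\ \le\ |\bar K\setminus R|+|\bar E|. \tag{6}$$
If $|\bar E|=\beta$, this holds because the left side is at most $|I|$. Otherwise every agent of $R$ is open at her visit in slot $1$ and is asked or held, so $R\subseteq\bar K$.

Choose $J\subseteq I_0$ such that $J\cup R$ is releasable and $|J|$ equals the left side of (6). At most $|\bar K|-|R|$ agents of $J$ lie in $\operatorname{cl}(\bar K)$, since together with $R$ they form an independent subset of that closure. Any other agent of $J$ was open in her slot and was not asked. Her partner in $E^*$ was therefore off the menu, and lies in $\operatorname{cl}(Y(\bar E))$. The partners are distinct and form a releasable set, so there are at most $|\bar E|$ such agents. This proves (6).

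Each class has an early member with probability at most $m/L=1/4$. Hence $\mathbb E|I\setminus I_0|\le|I|/4$.

The distribution of $R$ can be generated in two steps. First form a set $B$ by choosing one uniformly random agent from each class. Then keep each agent of $B$ independently, with the probability that her class has exactly one early member. This probability is at most $1/4$.

Given $B$, which is releasable, matroid augmentation yields $B'\subseteq B\setminus I$ such that $I\cup B'$ is releasable and $|B\setminus B'|\le|I|$. Then
$$r(I\cup R)-|R|\ \ge\ |I|+|R\cap B'|-|R|\ =\ |I|-|R\setminus B'|,$$
and $\mathbb E|R\setminus B'|\le|I|/4$. Finally, $r(I_0\cup R)\ge r(I\cup R)-|I\setminus I_0|$. So the left side of (6) has expectation at least $|I|/2$. ∎

**Proof of Theorem 3.** The output is direct, hence SNH-SB, and Lemma 4 gives truthfulness. For the ratio, consider a relevant agent $x$ under the conditioning of Lemma 3. She is actually asked with probability $H_b/L$.

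In the full run she is asked with probability $b/L\le H_b/(L\alpha_L)$, because $\alpha_i$ is decreasing. She belongs to $\bar K\setminus R$ with probability $(\Phi(b)-1)/L$, because slot $1$ contributes exactly $1$ to (4). By (2) we have $h_a\ge h_{L+1}=(1-\delta)\alpha_L$, so
$$\Phi(b)-1\le\frac{(1-\delta)H_b}{h_a}\le\frac{H_b}{\alpha_L}.$$
For an agent who is not relevant, all three probabilities are $0$. Removing the conditioning and summing over the agents, Lemma 5 gives
$$\frac{|I|}2\ \le\ \mathbb E\big[\,|\bar K\setminus R|+|\bar E|\,\big]\ \le\ \frac{2}{\alpha_L}\,\mathbb E|\hat E|.$$
The gain of $\hat E$ is $|\hat E|$, and $\alpha_L\ge(4m)^{-\delta}$ by (2). ∎

**Remark.** An agent also gains nothing by misreporting and then declining the request, when the others comply. Declining leaves her unguaranteed, since $X(\hat E)$ is releasable. It only replaces $v_x(y_i)$ by $0$ in (5).

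## 5 Weaker Guarantees

With known discomforts, the weaker guarantees allow chains of relaxations in which one agent moves to make room for another. We now show that truthfulness largely rules these out in the worst case.

We use the following form of Kőnig's theorem [13]. For any edge set $F$, the set $\Gamma(F)$ together with the $F$-neighbors of $X\setminus\Gamma(F)$ is a vertex cover of size $\mu(F)$. The same holds with agents and resources exchanged. In particular, adding edges at guaranteed agents never increases the maximum matching size.

**Theorem 4.** *Let $n\ge2$ and $\beta=\infty$.*

1. *There is a truthful mechanism with SNH-SB outputs and ratio $1/n$ against SNH-WB on all markets with $n$ agents.*
2. *On some market with $n$ agents, every truthful mechanism whose outputs satisfy WB has ratio at most $2/(\delta n)$ against SNH-WB.*
3. *On some market with $n$ agents, no truthful mechanism whose outputs satisfy WNH has a positive ratio against WNH-WB.*

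**Proof of Theorem 4(1).** Call a resource $y$ *spare* if $\{y\}$ is releasable. Choose one agent uniformly at random. If she is in $U$ and lists a spare resource, ask her to accept her favorite such resource. By Lemma 1, this is truthful and SNH-SB. The expected gain is $k/n$, where $k$ is the number of agents in $U$ with a relaxable spare resource.

Let $\hat E$ be any SNH relaxation, and let $F$ consist of its edges at agents of $U$. Since $\Gamma(E)\subseteq\Gamma(E\cup F)$, adding $\hat E\setminus F$ to $E\cup F$ does not increase the matching size. The graph $G$ has a vertex cover of size $\mu(E)$ that contains all resources that are not spare. Adding the $k$ agents gives a cover of $E\cup F$. Hence $\hat E$ has gain at most $k$. ∎

**Proof of Theorem 4(2).** Take a pool of size $t=\lceil n/2\rceil$. Add $n-t\ge t-1$ *outsiders*, who have no compatible resource, discomfort $0$ for each common resource, and infinite discomfort otherwise. Here $\Gamma(E)=\emptyset$, so SNH holds vacuously.

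On a nonempty profile $A$, ask the agents of $A$ to accept their alternatives, and ask $|A|-1$ outsiders to accept distinct common resources. All pool agents and all asked outsiders can then be matched together. This relaxation is SNH-WB and has gain $|A|$.

Now consider any WB output, and let $s$ be the number of pool agents that it asks. Its gain is at most $s$. If $s=0$, all pool agents have utility $0$. If $s\ge1$, an asked pool agent has utility at most $1-\delta$, because some maximum matching gives her the alternative.

We claim that if $s\ge1$, every pool agent $x$ who is not asked has utility $1$. Suppose that a maximum matching misses $x$. Then all $t-1$ common resources are matched. None goes to an asked pool agent, since she could move to her alternative and make room for $x$. At most $t-2$ go to other pool agents. So an outsider holds one. Giving it to $x$ produces a maximum matching that misses an asked agent, contrary to WB.

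Therefore (3) holds with $g(A)=\Pr[s\ge1]$. If the ratio is $c$, then $\mathbb E[s]\ge c|A|$, so some $x\in A$ is asked with probability at least $c$. For this agent, $g(A-x)\le g(A)-\delta c$. Deleting all $t$ agents in this way gives $\delta ct\le1$. ∎

**Proof of Theorem 4(3).** Let $E=\{(x_1,y_1)\}$, with $\rho_{x_1}(y_2)=\delta$ and $\rho_{x_2}(y_1)=0$. All other discomforts are infinite. Relaxing both pairs is WNH-WB and has gain $1$.

If $x_1$ lists nothing, WNH gives her utility $1$. Her truthful expected utility must therefore be $1$ as well. Every output with positive gain gives her utility $1-\delta$, so such outputs have probability $0$. ∎

## 6 Conclusion

We studied a facilitator that must learn from the agents which restrictions they can relax. Under the strong guarantees, the best truthful ratio is $\Theta(\lambda^{-\delta})$ in markets with covering number $\lambda$. With $n$ agents and separate alternatives, it is exactly $\prod_{k=2}^n(1-\delta/k)$. With no bound on the number of relaxations, the two weaker guarantees have ratios $\Theta(1/n)$, for fixed $\delta$, and $0$.

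We have not determined the optimal constant in general markets. Our results concern unit demands, a bound on the number of relaxations, and agents who evaluate the platform's tie-breaking in the worst case. A bound on the total private discomfort and larger demands remain open.

## References

[1] K. Bérczi, T. Schwarcz and Y. Yamaguchi. List coloring of two matroids through reduction to partition matroids. *SIAM J. Discrete Math.*, 2021. arXiv:1911.10485.

[2] C. Bliss and B. Nalebuff. Dragon-slaying and ballroom dancing: the private supply of a public good. *J. Public Economics*, 1984.

[3] A. Bogomolnaia and H. Moulin. Random matching under dichotomous preferences. *Econometrica*, 2004.

[4] J. Cembrano, M. Klimm, M. Knaack and A. Merino. Strategyproof mechanisms without money for 2-exchange systems. arXiv:2612.01278, 2026.

[5] C. Chekuri, J. Vondrák and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Computing*, 2014.

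[6] R. Cole, V. Gkatzelis and G. Goel. Mechanism design for fair division: allocating divisible items without payments. *EC*, 2013.

[7] A. Diekmann. Volunteer's dilemma. *J. Conflict Resolution*, 1985.

[8] S. Dughmi and A. Ghosh. Truthful assignment without money. *EC*, 2010. arXiv:1001.0436.

[9] J. Edmonds. Minimum partition of a matroid into independent subsets. *J. Res. Nat. Bur. Standards*, 1965.

[10] S. Goldlücke and T. Tröger. The multiple-volunteers principle. CEPR Discussion Paper DP15580, 2020.

[11] A. W. Ingleton and M. J. Piff. Gammoids and transversal matroids. *J. Combin. Theory B*, 1973.

[12] M. Leichter, B. Moseley and K. Pruhs. An efficient reduction of a gammoid to a partition matroid. *ESA*, 2021.

[13] L. Lovász and M. D. Plummer. *Matching Theory*. North-Holland, 1986.

[14] N. S. Mendelsohn and A. L. Dulmage. Some generalizations of the problem of distinct representatives. *Canadian J. Math.*, 1958.

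[15] A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. *EC*, 2009.

[16] M. Sibuya. Generalized hypergeometric, digamma and trigamma distributions. *Ann. Inst. Statist. Math.*, 1979.

[17] Y. Trabelsi, A. Adiga, Y. Aumann, S. Kraus and S. S. Ravi. Facilitating matches on allocation platforms. *ECAI*, 2025. arXiv:2508.18325.

[18] Y. Trabelsi, A. Adiga, S. Kraus and S. S. Ravi. Resource allocation to agents with restrictions: maximizing likelihood with minimum compromise. arXiv:2209.05170, 2022.

## Technical Appendix

**Proof of Lemma 1(1).** The Mendelsohn–Dulmage theorem [14] states that for any two matchings in a bipartite graph, some matching covers both the agents of the first and the resources of the second. Consequently, if $S\subseteq X$ and $T\subseteq Y$ are releasable, a single maximum matching of $G$ misses $S\cup T$.

Let $\hat E$ be direct. A matching of $E\cup\hat E$ has at most $\mu(E)$ edges in $E$ and at most $|\hat E|$ edges in $\hat E$. By the preceding paragraph, both bounds can be attained together. So the maximum matchings are exactly the sets $M\cup\hat E$, where $M$ is a maximum matching of $G$ that misses $X(\hat E)\cup Y(\hat E)$.

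An agent $x\notin X(\hat E)$ is missed by such a matching if and only if $X(\hat E)+x$ is releasable. This gives the stated gain and utilities, as well as $\Gamma(E\cup\hat E)=\operatorname{cl}(X(\hat E))\supseteq\Gamma(E)\cup X(\hat E)$. Every subset of a direct relaxation is direct, so $\hat E$ is SNH-SB. ∎

**Proof of Lemma 1(2).** Let $\hat E$ satisfy SB. For $F\subseteq\hat E$, write $\mu_F=\mu(E\cup F)$ and $\Gamma_F=\Gamma(E\cup F)$. Let $e=(x,y)\in\hat E\setminus F$.

If $x\in\Gamma_F$, then $\mu_{F+e}=\mu_F$ by the form of Kőnig's theorem stated in Section 5. If $x\notin\Gamma_F$, then $\mu_{F+e}=\mu_F+1$. Otherwise a maximum matching that misses $x$ would remain maximum, contrary to SB.

Next, $\Gamma_F\subseteq\Gamma_{F+e}$. If the matching size increases, every new maximum matching consists of $e$ and an old maximum matching, so the inclusion holds. If it does not increase, then $x\in\Gamma_F$. Suppose that a new maximum matching $M$ misses some $w\in\Gamma_F$. Then $e\in M$, and $M-e$ is a matching of size $\mu_F-1$ that misses both $x$ and $w$. Augmenting it in $E\cup F$ covers only one more agent. This gives an old maximum matching that misses $x$ or $w$, a contradiction.

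Now take an inclusion-minimal $F\subseteq\hat E$ with the same gain as $\hat E$. For each $e=(x,y)\in F$, minimality gives $x\notin\Gamma_{F-e}$. By the inclusion just proved, $x\notin\Gamma_{F'}$ for all $F'\subseteq F-e$. So when the edges of $F$ are added one at a time, each increases the matching size, and $F$ has gain $|F|$. A maximum matching of $E\cup F$ then consists of all of $F$ and a maximum matching of $G$. Hence $F$ is direct. ∎
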